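\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}

\begin{document}

\title{Short Proofs of the Gains from\\ Sequential Non-Bayesian Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Azrieli and Das identify environments in which a sender profits from releasing information in stages to a receiver whose distorted beliefs stay interior and converge under repeated evidence. We give shorter, self-contained proofs of their four propositions under the original hypotheses, which include the existence of an optimal one-shot experiment. The characterization for two actions reduces to one application of Farkas' lemma and a fixed list of binary experiments. For balanced biases, the results on linear and on Crawford-Sobel preferences follow together from one averaging inequality, which also closes a gap in the original proof of the linear case.

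\vspace{4mm}
\noindent Keywords: persuasion, non-Bayesian updating, sequential information design.
\end{abstract}

\section{Introduction}\label{sec-intro}

In the persuasion model of \citet{KG}, several experiments in a row can do no more than one experiment that reports all of their outcomes. This equivalence relies on the receiver being Bayesian. \citet{AD}, henceforth AD, study a receiver who distorts each Bayesian posterior in the manner of \citet{dCZ}, and who carries the distorted belief into the next period. They show that the sender then does strictly better with a sequence of experiments in four standard classes of environments.

This paper gives simpler proofs of those results. As in AD, an optimal one-shot experiment is taken to exist, and the receiver's belief always has full support. It also converges to any posterior that is induced over and over; except in the first result, this is required only of posteriors that reveal the state.

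Proposition \ref{prop-two} is AD's characterization for two actions and a sender with state-independent preferences. Sequential persuasion pays in all such environments exactly when the bias is weakly Bayes plausible, that is, when the prior always lies in the convex hull of the distorted posteriors. We prove both directions with a single equivalence. The sender fails to gain precisely when one experiment already persuades with certainty, and the payoff vectors for which this can happen are the Farkas certificates that weak Bayes plausibility fails.

Proposition \ref{prop-mean} combines two results of AD: if the bias is balanced, the sender gains under linear preferences and under the preferences of \citet{CS}. The largest simplification is here. The original proofs use two auxiliary lemmas and several case distinctions, mostly to locate a posterior after which further disclosure pays. We show that it is unnecessary to locate one. Proposition \ref{prop-common} is AD's criterion for common preferences, and needs one line of inequalities.

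The idea behind Proposition \ref{prop-mean} is to evaluate the optimal one-shot experiment with the wrong probabilities. Balancedness provides weights on its posteriors under which the receiver's estimate of the state is unbiased. With these weights, stopping is worth at most the payoff from a correct estimate. Continuing is worth at least that much, since the sender can keep revealing the state. One of the two comparisons is strict because a receiver with full support always overestimates the lowest state. Continuing thus beats stopping on average, and therefore after some posterior.

\subsection{Related literature}

The model, the three propositions and the two kinds of continuation used below are due to AD. One continuation pushes the receiver toward an interior belief; the other reveals the state repeatedly, with a state-dependent stopping time. AD also use the balancing weights, but only to select a posterior. Our contribution is to average the entire payoff comparison with these weights, and to shorten the other arguments. Subsection \ref{subsec-compare} compares the proofs. We know of no other proofs of these results.

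Reweighting distorted posteriors to make them look Bayesian is in the spirit of \citet{SY}, and AD trace weak Bayes plausibility to \citet{Cripps}. Turning a separating hyperplane into a decision problem is a familiar device, used by AD and by \citet{vBW}. The binary experiments in our first proof are instances of the splitting construction of \citet{AM}.

\citet{Kobayashi} and \citet[Section 4.2.3]{YY} ask which updating rules make timing irrelevant in all environments, and under regularity conditions the answer is divisibility. For other rules this yields some environment in which timing matters, whereas the results below cover every environment in a given class.

\section{The model}\label{sec-model}

\subsection{Environment}

The state space $\Omega$ is finite, with at least two elements. Beliefs are vectors in the simplex $\Delta(\Omega)$, and a belief is \emph{interior} if it has full support. We write $\delta_\omega$ for the point mass at $\omega$ and $f\cdot\nu=\sum_\omega f(\omega)\nu(\omega)$.

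A sender S and a receiver R share an interior prior $\mu_0$. When R takes action $a\in A$ in state $\omega$, R gets $u(\omega,a)$ and S gets $v(\omega,a)$. At every belief $\nu$, R has an optimal action $\hat a(\nu)$, with ties resolved in favor of S.

An \emph{experiment} assigns to each state a distribution over finitely many signals. A \emph{splitting} of $\mu_0$ is a distribution $\tau$ over beliefs with finite support $T$ and mean $\mu_0$. The distributions of Bayesian posteriors that experiments generate are exactly the splittings \citep{KG}.

\subsection{Biased updating}

The receiver is described by a \emph{bias} $D$. If R's current belief $\nu$ is interior and Bayes' rule would take it to $\pi$, then R moves to $D(\nu,\pi)$. Put $D^0(\nu,\pi)=\nu$ and $D^{n+1}(\nu,\pi)=D(D^n(\nu,\pi),\pi)$.

\begin{definition}
The bias is \textbf{interior} if all its values are interior. It satisfies \textbf{eventual learning} if $D^n(\nu,\pi)\to\pi$ for all interior $\nu$ and all $\pi$, and \textbf{eventual learning of states} if this holds whenever $\pi$ is a point mass.
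\end{definition}

Throughout, $\nu_\mu=D(\mu_0,\mu)$ denotes R's belief after a first signal whose Bayesian posterior is $\mu$. The one-shot value is
\begin{equation}\label{eqn-value}
V_D(\mu_0)=\max_\tau\ \sum_{\mu\in T}\tau(\mu)\sum_\omega\mu(\omega)\,v(\omega,\hat a(\nu_\mu)),
\end{equation}
where $\tau$ ranges over the splittings of $\mu_0$. AD define this value as a maximum, and so do we: all statements refer to environments in which it is attained. Subsection \ref{subsec-assumptions} shows that this convention is needed.

\subsection{Sequential persuasion}

A sequential strategy tells S, after each history of signals, either to stop or to run a further experiment, and it ends in finite time. Signals are drawn according to the true state. After each signal R applies Bayes' rule to their current belief and then applies $D$. When S stops, R acts. S \emph{gains from sequential persuasion} if some sequential strategy yields more than $V_D(\mu_0)$.

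In particular, S gains if an optimal splitting has a posterior $\mu\in T$ after which additional signals raise S's conditional expected payoff, since S can stop at all the other posteriors. Note also that if $D$ is interior and the state is $\omega$, then $n$ fully revealing experiments take R from $\nu$ to $D^n(\nu,\delta_\omega)$.

\section{Two actions}\label{sec-two}

\begin{definition}
A \textbf{2-action environment} has $A=\{a,a'\}$ and state-independent sender payoffs $v(a)>v(a')$. R chooses $a'$ at the prior and chooses $a$ at some interior belief.
\end{definition}

Once R has settled on $a'$, S has nothing to lose from another attempt.

\begin{example}
Let there be two states, identify a belief with the probability of the high state, and let R choose $a$ at beliefs of at least $1/2$. Take $\mu_0=1/4$ and $D(\nu,\pi)=(\nu+\pi)/2$, as in AD's Example 2. The best splitting has posteriors $0$ and $3/4$. After the first of these, S knows that the state is low and R's belief is $1/8$. Now let S send a signal that has probability $1$ in the high state and $1/49$ in the low state. If it arrives, Bayes' rule gives $7/8$ and R moves to $1/2$. The overall probability of $a$ rises from $1/3$ to $17/49$. \hfill\qed
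\end{example}

A second attempt is useless only if the first never fails, and the next property rules this out.

\begin{definition}
The bias is \textbf{weakly Bayes plausible} if, for every interior $\mu_0$ and every splitting of $\mu_0$, the convex hull of $\{\nu_\mu:\mu\in T\}$ contains $\mu_0$.\footnote{AD state this definition and Definition \ref{def-balanced} for arbitrary finite sets whose convex hull contains the prior. The formulations are equivalent, since any such set contains the support of a splitting.}
\end{definition}

\begin{proposition}[AD, Proposition 1]\label{prop-two}
Let $D$ be interior and satisfy eventual learning. Weak Bayes plausibility of $D$ is necessary and sufficient for S to gain from sequential persuasion in all 2-action environments.
\end{proposition}

\section{Linear and Crawford-Sobel preferences}\label{sec-mean}

In the next two classes of environments R's action is the mean of their belief.

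\begin{definition}
In a \textbf{linear environment}, $\Omega\subseteq A=\RR^k$ has a full-dimensional convex hull, $\hat a(\nu)$ is the mean of $\nu$, and $v(\omega,a)=\beta\cdot a$ with $\beta\ne0$. In a \textbf{Crawford-Sobel environment}, $\Omega\subseteq A=\RR$, $u(\omega,a)=-(a-\omega)^2$, and $v(\omega,a)=-(a-\omega-b)^2$ with $b\in\RR$.
\end{definition}

\begin{definition}\label{def-balanced}
The bias is \textbf{balanced} if, for every interior $\mu_0$ and every splitting of $\mu_0$, there is a probability vector $(\gamma_\mu)_{\mu\in T}$ with
\begin{equation}\label{eqn-balance}
\sum_{\mu\in T}\gamma_\mu\,\mu=\sum_{\mu\in T}\gamma_\mu\,\nu_\mu.
\end{equation}
\end{definition}

\begin{example}\label{ex-linear}
Let $\Omega=\{0,1,2\}$, with a uniform prior and $v(a)=a$. Let $D(\nu,\pi)=\alpha_\pi\nu+(1-\alpha_\pi)\pi$, where $\alpha_\pi=1/2$ for $\pi=\delta_0$ and $\alpha_\pi=1/4$ otherwise. This bias is interior and satisfies eventual learning. It is balanced, with $\gamma_\mu$ proportional to $\tau(\mu)/\alpha_\mu$. A splitting pays $1+\tau(\delta_0)/4$, so full revelation is optimal and $V_D(\mu_0)=13/12$.

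After full revelation, R's action exceeds the state by $1/2$, $0$ and $-1/4$ in the three states. These errors average to zero under $\gamma=(1/5,2/5,2/5)$. By revealing the state at least once more and stopping at a suitable time, S can obtain errors of $1/4$, $0$ and almost $0$. Their $\gamma$-average is positive, so continuing must pay after some posterior. Here that posterior is $\delta_2$. \hfill\qed
\end{example}

\begin{proposition}[AD, Propositions 2 and 4]\label{prop-mean}
Let $D$ be interior and balanced and satisfy eventual learning of states. Then S gains from sequential persuasion in all linear environments and in all Crawford-Sobel environments.
\end{proposition}

\section{Common preferences}\label{sec-common}

When the players agree, S gains whenever one experiment falls short of the full-information payoff.

\begin{proposition}[AD, Proposition 3]\label{prop-common}
Let $u=v$, and let $D$ be interior and satisfy eventual learning of states. Then S gains from sequential persuasion exactly when
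\[
V_D(\mu_0)<\sum_\omega\mu_0(\omega)\max_a v(\omega,a).
\]
\end{proposition}

\section{Discussion}\label{sec-discussion}

\subsection{Comparison with the original proofs}\label{subsec-compare}

For Proposition \ref{prop-two} the mechanism is AD's, and the saving is in the execution. They prove a lemma on reaching a ball around a target belief with an adaptive strategy. They then argue sufficiency through convexity of R's acceptance region, and necessity by separating and calibrating a threshold. We use a fixed list of experiments, and one equivalence replaces the two arguments. Our proof of Proposition \ref{prop-common} also uses AD's strategy, and bounds the loss in each state directly.

For Proposition \ref{prop-mean} the argument itself changes. In the linear case AD use a lemma about the lowest state, distinguish whether one-shot persuasion has value, select a posterior, and partition the states into two sets. In the Crawford-Sobel case they use another selection lemma with two alternatives, and they handle $b=0$ through the common-preference result. Inequality \eqref{eqn-key} below replaces all of these steps.

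Averaging also repairs one step. In Case ii of their linear proof, AD pick a posterior $\bar\mu$ at which R's mean is, for S, weakly worse than the Bayesian mean. They claim a strict improvement because a certain set of states $C^-$ is nonempty. This inference needs $\bar\mu(C^-)>0$, which can fail. In Example \ref{ex-linear} the choice $\bar\mu=\delta_1$ meets their requirement, yet further revelation leaves R's action at $1$ forever. Their proposition is nevertheless true as stated.

\subsection{The role of two assumptions}\label{subsec-assumptions}

In both examples of this subsection, $\Omega=\{0,1\}$, beliefs are probabilities of state $1$, and $\mu_0=1/2$.

First, Propositions \ref{prop-two} and \ref{prop-mean} would be false with an unattained supremum in \eqref{eqn-value}. For $\nu\ne1/2$, let $D(\nu,\pi)=\pi$ if $0<\pi<1$ and $D(\nu,\pi)=(\nu+\pi)/2$ otherwise. Let $D(1/2,\pi)$ equal $3/4+\pi/2$, $1/2$ or $1/4$ according as $\pi$ is below, at or above $1/2$. This bias is interior, balanced and weakly Bayes plausible, and it satisfies eventual learning. Splitting the prior into $1/2-\epsilon$ and $1$ gives R the belief $1-\epsilon/2$ with probability tending to one as $\epsilon\to0$. Hence no strategy beats the one-shot supremum when S always prefers R to have a higher belief, as with $v(a)=a$, with $b=1$, or with two actions and a threshold of $2/3$.

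Second, eventual learning of states is not enough for Proposition \ref{prop-two}, which is why its proof cannot rely on full revelation. Let $D(\nu,\pi)=(\nu+\pi)/2$ for $\pi\in\{0,1\}$ and $D(\nu,\pi)=\nu$ otherwise. This bias is interior and weakly Bayes plausible, and it satisfies eventual learning of states. Let R choose $a$ at beliefs of at least $2/3$. One revelation secures $a$ in state $1$, while in state $0$ no strategy ever raises R's belief. So S does not gain.

\subsection{Other sender preferences}

The averaging argument needs little more than concavity of S's payoff in R's error.

\begin{corollary}\label{cor-concave}
Let $D$ be as in Proposition \ref{prop-mean}. Suppose that for all $\omega$ and $\nu$,
\begin{equation}\label{eqn-form}
v(\omega,\hat a(\nu))=c(\omega)+\varphi\big(f\cdot\nu-f(\omega)\big),
\end{equation}
where $c,f\in\RR^\Omega$, $f$ is not constant, and $\varphi:\RR\to\RR$ is concave and not constant on any neighborhood of $0$. Then S gains from sequential persuasion.
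\end{corollary}

\appendix

\section{Proofs}

\noindent\textbf{Proof of Proposition \ref{prop-two}}

\smallskip

Let $g=u(\cdot,a)-u(\cdot,a')$, so that R chooses $a$ at $\nu$ if and only if $g\cdot\nu\ge0$. We claim that S fails to gain if and only if some splitting of $\mu_0$ satisfies
\begin{equation}\label{eqn-sure}
g\cdot\mu_0<0\le g\cdot\nu_\mu\qquad\text{for all }\mu\in T.
\end{equation}

Such a splitting induces $a$ with certainty and cannot be beaten. If there is none, an optimal splitting has a posterior $\mu$ after which R chooses $a'$. The vector $g$ has a positive coordinate, because it is nonzero and $g\cdot\nu\ge0$ at some interior $\nu$. Hence $g\cdot\pi>0$ for some interior $\pi$. The interior beliefs $\nu^k=D^k(\nu_\mu,\pi)$ converge to $\pi$, so $g\cdot\nu^n>0$ for some $n$. After $\mu$, run $n$ binary experiments $k=0,\dots,n-1$, in which signal $x$ has probability
\[
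\epsilon\,\pi(\omega)/\nu^k(\omega)
\]
in state $\omega$, with $\epsilon>0$ small enough to keep these numbers below one. On seeing $x$ in experiment $k$, Bayes' rule takes $\nu^k$ to $\pi$, so R moves to $\nu^{k+1}$. Thus the history $x,\dots,x$, which has positive probability in every state, induces $a$. No history induces anything worse than $a'$, so S gains. This proves the claim.

Farkas' lemma states that a vector $y$ is not a nonnegative combination of $y_1,\dots,y_m$ if and only if some $g$ satisfies $g\cdot y<0\le g\cdot y_i$ for all $i$. Among probability vectors, nonnegative combinations are convex combinations. So $D$ fails to be weakly Bayes plausible if and only if \eqref{eqn-sure} holds for some prior, splitting and $g$. As the $\nu_\mu$ are interior, any such $g$ defines a 2-action environment, with $u(\cdot,a)=g$ and $u(\cdot,a')=0$. By the claim, weak Bayes plausibility therefore fails if and only if S fails to gain in some 2-action environment. \hfill\qed

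\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-mean}}

\smallskip

In state $\omega$, up to a term that depends only on $\omega$, S's payoff when R believes $\nu$ is $\varphi(e)$, where $e=f\cdot\nu-f(\omega)$ and
\[
\begin{array}{lll}
f(\omega)=\beta\cdot\omega, & \varphi(e)=e & \text{(linear)},\\[2pt]
f(\omega)=\omega, & \varphi(e)=2be-e^2 & \text{(Crawford-Sobel)}.
\end{array}
\]
In both cases $f$ is not constant. Take an optimal splitting and weights $\gamma$ as in \eqref{eqn-balance}. Draw $\mu$ from $\gamma$ and then $\omega$ from $\mu$, and let $\EE$ denote expectation over this pair. R's error after $n\ge0$ further revelations of the state is
\[
e_n=f\cdot D^n(\nu_\mu,\delta_\omega)-f(\omega).
\]
By \eqref{eqn-balance}, $\EE[e_0]=0$. By eventual learning of states, $e_n\to0$. The distribution of $\omega$ is $\sum\gamma_\mu\mu=\sum\gamma_\mu\nu_\mu$, which is interior. So with positive probability $\omega$ minimizes $f$, and then every $e_n$ is positive, because R's beliefs are interior.

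After any $\mu\in T$, S can reveal the state $n(\omega)\ge1$ times, where $n(\omega)$ may depend on the state just revealed. If S does not gain, no such continuation beats stopping at $\mu$. Taking the supremum over each $n(\omega)$ and averaging over $\mu$ gives
\begin{equation}\label{eqn-key}
\EE[\varphi(e_0)]\ \ge\ \EE\Big[\sup_{n\ge1}\varphi(e_n)\Big].
\end{equation}
The supremum is never negative, since $\varphi(e_n)\to0$. In the Crawford-Sobel case the left side is $-\EE[e_0^2]<0$. In the linear case the left side is $0$, while the supremum is positive with positive probability. Either way \eqref{eqn-key} fails, so S gains. \hfill\qed

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-common}}

\smallskip

Let $L(\omega,a)=\max_{\tilde a}v(\omega,\tilde a)-v(\omega,a)\ge0$. Every strategy pays the full-information payoff minus the expected loss $L$, which proves necessity. For sufficiency, reveal the state $n$ times. In state $\omega$, R's belief is $\nu^n=D^n(\mu_0,\delta_\omega)$, which tends to $\delta_\omega$. Since R minimizes expected loss,
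\[
\nu^n(\omega)\,L(\omega,\hat a(\nu^n))\ \le\ L(\cdot,\hat a(\nu^n))\cdot\nu^n\ \le\ L(\cdot,\hat a(\delta_\omega))\cdot\nu^n\ \to\ 0.
\]
So the loss vanishes in every state, and S's payoff tends to the full-information payoff. \hfill\qed

\bigskip

\noindent\textbf{Proof of Corollary \ref{cor-concave}}

\smallskip

Normalize $\varphi(0)=0$ in \eqref{eqn-form} and suppose that S does not gain. The derivation of \eqref{eqn-key} is unchanged. Its left side is at most $0$ by Jensen's inequality, and the supremum is nonnegative by continuity of $\varphi$. Hence $\EE[\varphi(e_0)]=0$ and the supremum is $0$ almost surely. When $\omega$ minimizes $f$, we have $0<e_n\to0$ and $\varphi(e_n)\le0$ for $n\ge1$, so concavity gives $\varphi\le0$ on $(0,\infty)$. A maximizer of $f$ likewise gives $\varphi\le0$ on $(-\infty,0)$. Therefore $\varphi(e_0)=0$ almost surely. Since $e_0$ takes both signs with positive probability, the concave and nonpositive function $\varphi$ vanishes near $0$, a contradiction. \hfill\qed

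\end{document}
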